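\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Explicit RIP matrices of every accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coherence estimates give explicit $n\times N$ matrices having the Restricted Isometry Property with constant $\delta$ and order about $\delta\sqrt n$. The earlier constructions of larger order need $\delta\ge n^{-1/6}$. We gain a power of $n$ at every accuracy. For $0<\eta\le 1/2$, $\eps=\eta^{O(1)}$, large $n$ and $N\le n^{1+\eta/4}$, we construct one matrix which has order $\lfloor\delta n^{1/2+\eps}\rfloor$ and constant $\delta$ whenever $n^{\eta-1/2}\le\delta<1$.
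\end{abstract}

\maketitle

\section{Introduction}

Let $1\le k\le n\le N$ and $0<\delta<1$. A complex $n\times N$ matrix $\Phi$ has the Restricted Isometry Property (RIP) of order $k$ with constant $\delta$ if
\begin{equation}\label{RIP}
\left|\,\|\Phi\mathbf w\|_2^2-\|\mathbf w\|_2^2\,\right|\le\delta\|\mathbf w\|_2^2
\end{equation}
for every vector $\mathbf w$ with at most $k$ nonzero coordinates. Separating real and imaginary parts turns $\Phi$ into a real $2n\times 2N$ matrix with the same $k$ and $\delta$. Such matrices allow stable recovery of sparse signals \cite{CRT}. Random matrices reach an order of about $\delta^2n/\log N$ \cite{BDDW}, and Tao \cite{Tao} asked for comparable explicit examples.

The classical examples rest on coherence. If the columns are unit vectors whose mutual inner products have modulus at most $\mu$, then \eqref{RIP} holds with $\delta=(k-1)\mu$. When $N\ge 2n$, the Welch bound forces $\mu\ge(2n)^{-1/2}$. So the accuracies of interest lie between $n^{-1/2}$ and $1$, and for each of them the method stops at
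\begin{equation}\label{barrier}
k\approx\delta\sqrt n .
\end{equation}
Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK,STOC} were the first to pass \eqref{barrier}. Ford, Kutzarova and Shakan sharpened their result as follows.

\medskip
\textit{Theorem A} \cite{FKS}.
Put $\eps=3.26\cdot10^{-7}$. For some $\eps'>0$, all large $k$ and $k^{2-\eps}\le N\le k^{2+\eps}$, an explicit $n\times N$ matrix has RIP of order $k\gg n^{1/2+\eps/4}$ with $\delta=k^{-\eps'}$.
\medskip

K\"ummerle and Mixon recently obtained a much larger order.

\medskip
\textit{Theorem B} \cite{KM}.
There are explicit $n\times N$ RIP matrices with $N/n\to\infty$, $\delta\to0$ and $k=n^{2/3-o(1)}$.
\medskip

Both theorems concern fairly large $\delta$. The exponent $\eps'$ in Theorem A is very small. The matrices of Theorem B have order at most $1+O(\delta^2n^{2/3})$, by \cite[Proposition 10]{KM}, and this is no better than \eqref{barrier} once $\delta\le n^{-1/6}$. We know of no earlier explicit matrices with $N\ge 2n$ which pass \eqref{barrier} in that range. Our result gains a power of $n$ for every $\delta=n^{-a}$ with $a<1/2$.

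\begin{thm}\label{thm1}
There is an effective absolute constant $C$ with the following property. Let $0<\eta\le1/2$, $\eps=\eta^C$, $\log n\ge\eps^{-2}$ and $n\le N\le n^{1+\eta/4}$. Then there is an explicit $n\times N$ matrix which, for every $\delta$ with $n^{\eta-1/2}\le\delta<1$, has RIP with constant $\delta$ and order
\[
k=\lfloor\delta\,n^{1/2+\eps}\rfloor .
\]
\end{thm}

Here explicit means computable in deterministic time polynomial in $n$. The parameter $\eta$ may tend to zero. Taking $\eta=(\log n)^{-1/(2C)}$, we improve \eqref{barrier} by the factor $\exp(\sqrt{\log n})$ for all
\[
\delta\ge n^{-1/2}\exp\big((\log n)^{1-1/(2C)}\big),
\]
which is within $n^{o(1)}$ of the Welch bound. The improvement lies in the range of $\delta$. Our $\eps$ is tiny, and for constant $\delta$ Theorems A and B give larger orders.

We use three results from additive combinatorics. For a finite subset $A$ of an abelian group, let $E(A)$ count the solutions of $a_1+a_2=a_3+a_4$ in $A$. The first result is Schoen's form \cite{Schoen} of the Balog--Szemer\'edi--Gowers lemma.

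\begin{prop}\label{BSG}
If $E(A)\ge|A|^3/K$, then some $A'\subseteq A$ satisfies $|A'|\gg|A|/K$ and $|A'-A'|\ll K^4|A'|$.
\end{prop}

The second is the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}.

\begin{prop}\label{PFR}
Let $A$ be a nonempty subset of a finite vector space over $\FF_2$ with $|A+A|\le K|A|$. Then $A$ is covered by at most $2K^{12}$ cosets of a subspace of cardinality at most $|A|$.
\end{prop}

The third is a case of the incidence theorem of Stevens and de Zeeuw \cite{SZ}.

\begin{prop}\label{inc}
Let $p$ be prime and $X\le p$. A set of at most $X$ points and a set of at most $X$ lines in $\FF_p^2$ have $O(X^{22/15})$ incidences.
\end{prop}

Our columns are quadratic phases, as in \cite{BDFKK}, with an extra coordinate that runs over the seeds of a condenser. Each inner product is then a bilinear character over $\FF_2$ multiplied by an average over the seeds. We cut two given sets of columns into pieces. If the bilinear form has large rank on a pair of pieces, the character supplies cancellation. If it has small rank, the character can be removed, and the average supplies cancellation.

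The large rank case follows the work of Ben-Sasson and Ron-Zewi \cite{BR} on approximate duality, and especially the principle of Doron and Goodman \cite{DG} that spread measures mix rapidly. The small rank case combines the condenser of Guruswami, Umans and Vadhan \cite{GUV} with Bourgain's two-source extractor \cite{Bo}. We prove the versions that we need. The device of running over all seeds and outweighing the few bad ones is familiar from extractor theory; see \cite{CZ}.

\section{Construction of the matrix}\label{sec:construction}

All implied constants are absolute and independent of $C$. Since $\log n\ge\eps^{-2}\ge4^C$, a large choice of $C$ lets us assume that $n$ is large. Note that $n^\eps\ge\exp(\sqrt{\log n})$. We write $e_p(x)=e^{2\pi ix/p}$, and put $\theta=\eta/40$.

Let $q$ be the least prime with $q\ge n^{250\eps}$, and let $p$ be the least prime exceeding $q^{1000}$. Then $\log n=q^{o(1)}$, and Bertrand's postulate gives $p\le2q^{1000}$ and $p^2q\ll n^{500250\eps}$. We require $C\ge7c_2+27$, where $c_2$ is the absolute constant of Lemma \ref{rank} below. As $\eta\le1/2$, this gives $10^6\eps\le\theta^{c_2+1}$, and therefore
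\begin{equation}\label{small}
125\,p^2q\le n^{\theta^{c_2+1}}\le n^\theta .
\end{equation}

Put $L=\lceil4n^{\eta/4}\rceil\le5n^{10\theta}$. Let $\KK$ be the field of order $p^r$, where $r$ is least with $p^r\ge L$. Let $\FF$ be the field of order $2^d$, where $d$ is greatest with
\[
n_0:=q\,|\KK|^2\,4^d\le n .
\]
Thus $n_0>n/4$. From $|\KK|<pL$ and \eqref{small} we get
\begin{equation}\label{classes}
Lq|\KK|^2\le n^{31\theta}.
\end{equation}
Also $4q|\KK|^2L^2\le20n^{41\theta}\le n$, so $|\FF|\ge L$. Choose distinct $\alpha_1,\dots,\alpha_L\in\FF$ and distinct $\beta_1,\dots,\beta_L\in\KK$. Let $\chi=(-1)^{\Tr(\cdot)}$ and $\psi=e_p(\Tr(\cdot))$ be the standard additive characters of $\FF$ and $\KK$.

A \emph{seed} is an integer $s$ with $0\le s<q$, read in $\FF_q$ or in $\FF_p$ as needed. Write $\KK=\FF_p(\gamma)$ and put
\[
v_s=1+s\gamma+\dots+s^{r-1}\gamma^{r-1}\in\KK\setminus\{0\}.
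\]

Next, let $m$ be least with $q^m\ge4^d$, and let $h=\lceil q^{0.492}\rceil$. Both $m$ and $r$ are at most $\log n$. Fix an irreducible $\Pi\in\FF_q[Y]$ of degree $m$, and an injection $x\mapsto P_x$ from $\FF^2$ to the polynomials over $\FF_q$ of degree less than $m$. Let $P_{x,j}$ be the remainder of $P_x^{h^j}$ modulo $\Pi$, and put
\[
\Gamma_s(x)=\big(P_{x,0}(s),\dots,P_{x,999}(s)\big)\in\FF_q^{1000}.
\]
These are the symbols of a Parvaresh--Vardy code \cite{PV}. Let $\omega_s(x)\in\FF_p$ be the integer whose digits in base $q$ are the entries of $\Gamma_s(x)$. Since $p>q^{1000}$, the residue $\omega_s(x)$ determines $\Gamma_s(x)$. Put
\[
\mathbf c_s(x)=\big(\omega_s(x),\omega_s(x)^2\big)\in\KK^2 .
\]

For $1\le a\le L$, $x\in\FF^2$, $z\in\KK^2$ and $t\in\FF_q$, define a unit vector with coordinates $(y,\zeta,s)\in\FF^2\times\KK^2\times\FF_q$ by
\begin{multline}\label{uvec}
\mathbf u_{a,x,z,t}(y,\zeta,s)=\frac1{\sqrt{n_0}}\,\chi(\alpha_ay_1y_2+x\cdot y)\\
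\times\psi\big(\beta_av_s^{-1}\zeta_1\zeta_2+(z+\mathbf c_s(x))\cdot\zeta\big)\,e_q(ts).
\end{multline}
There are $Ln_0\ge N$ such vectors. The matrix $\Phi$ has the first $N$ of them as columns, with $n-n_0$ zero rows appended. It depends on $\eta$ only through the integers $q$ and $L$. Both fields have at most $n$ elements and $q^m\le qn$, so exhaustive search finds all the data above in polynomial time.

A \emph{class} consists of the vectors \eqref{uvec} with given $a,z,t$, and we call $a$ its \emph{label}. The members of a class are indexed by $x\in\FF^2$. By \eqref{classes} there are at most $n^{31\theta}$ classes.

\begin{lem}\label{gram}
The vectors with a given label are orthonormal. If $(\mathbf u_x)$ and $(\mathbf u'_{x'})$ are classes with different labels, then
\[
\langle\mathbf u_x,\mathbf u'_{x'}\rangle=\sqrt{q/n_0}\;(-1)^{D(x,x')}\,\Psi(x,x').
\]
Here $D:\FF^2\times\FF^2\to\FF_2$ is bilinear over $\FF_2$, and
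\begin{equation}\label{Psi}
\Psi(x,x')=\frac1q\sum_s\phi_s(x)\phi_s'(x')\,
e_p\Big(\lambda_s\big(\omega_s(x)\omega_s(x')^2+\omega_s(x)^2\omega_s(x')\big)\Big),
\end{equation}
where $|\phi_s|=|\phi'_s|=1$, and $\lambda_s\in\FF_p$ vanishes for fewer than $r$ seeds.
\end{lem}

\begin{proof}
When the labels agree, the sums over $y$, $\zeta$ and $s$ force in turn $x=x'$, $z=z'$ and $t=t'$.

Otherwise $\alpha=\alpha_a-\alpha_{a'}$ and $\beta=\beta_a-\beta_{a'}$ are nonzero. Summing first over $\zeta_1$ gives
\[
\sum_{\zeta\in\KK^2}\psi(\beta v_s^{-1}\zeta_1\zeta_2+\Delta\cdot\zeta)=|\KK|\,\psi(-v_s\Delta_1\Delta_2/\beta),
\]
and the sum over $y$ is evaluated in the same way. The inner product is therefore
\[
\frac1{|\FF||\KK|}\,\chi\Big(\frac{(x_1+x_1')(x_2+x_2')}{\alpha}\Big)\cdot\frac1q\sum_se_q((t-t')s)\,\psi(-v_s\Delta_1\Delta_2/\beta),
\]
with $\Delta=z-z'+\mathbf c_s(x)-\mathbf c_s(x')$. The factor in front equals $\sqrt{q/n_0}$. Expand both products, and absorb into $\phi_s,\phi_s'$ every term that involves at most one of $x,x'$. This gives the stated formula with
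\[
D(x,x')=\Tr\big((x_1x_2'+x_2x_1')/\alpha\big),\qquad
\lambda_s=\Tr(v_s/\beta)=\sum_{j<r}\Tr(\gamma^j/\beta)s^j .
\]
The trace form is nondegenerate, so $\lambda_s$ is a nonzero polynomial in $s$ of degree less than $r$.
\end{proof}

\section{Main tools}

By a \emph{weight} we mean a complex function of modulus at most $1$. Put $\ell=\lfloor n^{4\theta}\rfloor$. The central estimate is the following.

\begin{lem}\label{main}
Let $(\mathbf u_x)$ and $(\mathbf u'_{x'})$ be classes with different labels, and let $A,B\subseteq\FF^2$ have at most $\ell$ elements each. Then for all weights $f,g$,
\[
\Big|\sum_{x\in A}\sum_{x'\in B}f(x)g(x')\langle\mathbf u_x,\mathbf u'_{x'}\rangle\Big|\le\frac{2q^{-0.005}\,\ell^2}{\sqrt n}.
\]
\end{lem}

From it we shall deduce a bound for all orders at once.

\begin{thm}\label{thm2}
Under the hypotheses of Theorem \ref{thm1}, the matrix $\Phi$ of Section \ref{sec:construction} satisfies \eqref{RIP} with $\delta=kn^{-1/2-\eps}$, for every $k\ge n^\eta$.
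\end{thm}

We begin with the factor $(-1)^D$. Call a probability measure $\mu$ on a finite $\FF_2$-vector space $V$ \emph{$(\sigma,b)$-spread} if
\[
\mu(x+U)\le b\,(|U|/|V|)^\sigma
\]
for every $x\in V$ and every subspace $U\subseteq V$. The next lemma is a variant of \cite[Theorem 1.6]{DG}. Imposing one rate $\sigma$ on all quotients makes it easy to iterate.

\begin{lem}\label{growth}
There is an absolute $c_1>0$ such that, if $\mu$ is $(\sigma,b)$-spread with $0<\sigma\le2/3$ and $b\ge1$, then the convolution power $\mu^{*4}$ is $((1+c_1)\sigma,2b^2)$-spread.
\end{lem}

\begin{proof}
Fix $U$, let $\nu$ be the image of $\mu$ in $G=V/U$, and put $R=|G|^\sigma$. Then $\nu\le b/R$ pointwise, so $\|\nu*\nu\|_2^2\le\|\nu\|_2^2\le b/R$. Define $K\ge1$ by
\[
\|\nu*\nu\|_2^2=\frac b{KR}.
\]
By Cauchy--Schwarz this quantity bounds every value of $\nu^{*4}$. So it is enough to show that $K\ge R^{c_1}/(2b)$.

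Put $\tau=b/(16KR)$ and $A=\{x\in G:\nu(x)>\tau\}$. Write $\nu=\nu_1+\nu_2$, where $\nu_1$ is the restriction of $\nu$ to $A$. Since $\|\nu_2\|_2^2\le\tau$,
\[
\|\nu*\nu-\nu_1*\nu_1\|_2=\|\nu_2*(\nu+\nu_1)\|_2\le2\sqrt\tau=\tfrac12\|\nu*\nu\|_2 .
\]
Hence $(b/R)^4E(A)\ge\|\nu_1*\nu_1\|_2^2\ge b/(4KR)$. We also have $|A|\le1/\tau$ and $E(A)\le|A|^3$, and so
\[
E(A)\ge\frac{|A|^3}{2^{14}K^4},\qquad\frac R{2Kb}\le|A|\le\frac{16KR}b .
\]
By Propositions \ref{BSG} and \ref{PFR}, there is a subspace $H\subseteq G$ with $|H|\le|A|\le 16KR$, one of whose cosets $x+H$ contains at least $(2K)^{-O(1)}|A|$ points of $A$. As $\tau|A|\ge1/(32K^2)$ and $\mu$ is spread,
\[
(2K)^{-O(1)}\le\nu(x+H)\le\frac{b\,(16KR)^\sigma}{R}\le16KbR^{-1/3}.
\]
Thus $R^{1/3}\le b(2K)^c$ for an absolute $c\ge1$, and we may take $c_1=1/(3c)$.
\end{proof}

\begin{lem}\label{rank}
There is an absolute $c_2>0$ with the following property. Let $0<\sigma\le1/2$, let $\mu$ and $\nu$ be $(\sigma,1)$-spread on $V$ and $W$, and let $D:V\times W\to\FF_2$ be bilinear of rank $\rho$. Then for all weights $f,g$,
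\[
\Big|\sum_{x\in V}\sum_{y\in W}f(x)g(y)\mu(x)\nu(y)(-1)^{D(x,y)}\Big|\le2\cdot2^{-\sigma^{c_2}\rho}.
\]
\end{lem}

\begin{proof}
Let $J$ be least with $(1+c_1)^J\sigma\ge2/3$, and put $T=4^J$. Then $6T^2\le\sigma^{-c_2}$ for an absolute $c_2$. Applying Lemma \ref{growth} $J$ times, we find that $\mu^{*T}$ and $\nu^{*T}$ are $(2/3,b)$-spread with $b=2^{2^J-1}\le 2^T$.

Let $S(\mu,\nu)$ be the maximum of the left side over all weights. By H\"older's inequality,
\[
S(\mu,\nu)^T\le\max_f\sum_y\nu(y)\Big|\sum_x(f\mu)^{*T}(x)(-1)^{D(x,y)}\Big|\le S(\mu^{*T},\nu),
\]
because $|(f\mu)^{*T}|\le\mu^{*T}$. The same step in the other variable gives
\[
S(\mu,\nu)^{T^2}\le S(\mu^{*T},\nu^{*T}).
\]
Now pass to the quotients of $V$ and $W$ by the left and right kernels of $D$. There $(-1)^D$ is a Hadamard matrix of order $2^\rho$, whose norm is $2^{\rho/2}$. The images of $\mu^{*T}$ and $\nu^{*T}$ have squared $\ell^2$ norm at most $2^{T-2\rho/3}$. Hence $S(\mu^{*T},\nu^{*T})\le2^{T-\rho/6}$, and the lemma follows.
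\end{proof}

We turn to the factor $\Psi$. The first of the next two lemmas comes from \cite{PV,GUV}. The second is Bourgain's argument \cite{Bo}, with Proposition \ref{inc} as its input.

\begin{lem}\label{code}
Let $\mathcal T\subseteq\FF_q^{1000}$ with $|\mathcal T|<h^{1000}$. Then fewer than $p$ elements $x\in\FF^2$ satisfy $\Gamma_s(x)\in\mathcal T$ for $1000hm$ or more seeds $s$.
\end{lem}

\begin{proof}
By counting coefficients, some nonzero $Q\in\FF_q[Z_0,\dots,Z_{999}]$, of degree less than $h$ in each variable, vanishes on $\mathcal T$. The polynomial $Q(P_{x,0},\dots,P_{x,999})$ has degree less than $1000hm$, so it is zero for each $x$ in question. Then $P_x$ is a root of $Q(Z,Z^h,\dots,Z^{h^{999}})$ in the field $\FF_q[Y]/(\Pi)$. This polynomial in $Z$ is nonzero, since expansions in base $h$ are unique. Its degree is less than $h^{1000}<p$.
\end{proof}

\begin{lem}\label{parabola}
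Let $M=\lceil p^{0.49}\rceil$ and $\lambda\in\FF_p\setminus\{0\}$. Suppose that $F,G:\FF_p\to\mathbb C$ have $\ell^1$ norm at most $1$ and $\ell^\infty$ norm at most $1/M$. Then
\[
\Big|\sum_{x,y}F(x)G(y)e_p\big(\lambda(xy^2+x^2y)\big)\Big|\le p^{-0.001}<\frac1q .
\]
\end{lem}

\begin{proof}
Each of $MF$ and $MG$ is a convex combination of weights supported on $M$ points. Write $\tilde x=(x,x^2)$ and $[\xi,\xi']=\xi_1\xi_2'+\xi_2\xi_1'$. It suffices to prove $|S|\le M^2p^{-0.001}$, where
\[
S=\sum_{x\in A}\sum_{y\in B}f(x)g(y)e_p(\lambda[\tilde x,\tilde y]),
\]
$f,g$ are weights and $|A|=|B|=M$.

Let $r_A(\xi)$ count the solutions of $\tilde x_1+\tilde x_2-\tilde x_3=\xi$ in $A$, so that $\sum_\xi r_A(\xi)=M^3$. Eliminating $x_3$ gives
\[
(\xi_1-x_1)(\xi_1-x_2)=(\xi_1^2-\xi_2)/2 .
\]
Hence $r_A(\xi)\le2M$. The equation also says that the point $(x_1+x_2,x_1x_2)$ lies on the line $Y=\xi_1X-(\xi_1^2+\xi_2)/2$. There are at most $M^2\le p$ such points, each arising from at most two pairs $(x_1,x_2)$, and different $\xi$ give different lines. By Proposition \ref{inc}, the $M^2$ largest values of $r_A$ have sum $O(M^{44/15})$. All other values are then $O(M^{14/15})$, so
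\[
\|r_A\|_2^2\ll M\cdot M^{44/15}+M^{14/15}\cdot M^3\ll M^{59/15}.
\]
The same bound holds for $r_B$.

For any complex $w$, the number $|w|^3$ is a unimodular multiple of $w^2\overline w$. So H\"older's inequality gives, for some weight $g_1$,
\[
|S|^3\le M^2\sum_\xi r_A(\xi)\Big|\sum_{y\in B}g_1(y)e_p(\lambda[\xi,\tilde y])\Big| .
\]
A second application gives, for some weights $f_2,g_2$,
\[
|S|^9\le M^{12}\Big|\sum_{\xi,\xi'}f_2(\xi)g_2(\xi')r_A(\xi)r_B(\xi')e_p(\lambda[\xi,\xi'])\Big|.
\]
By Parseval's identity the last sum has modulus at most $p\|r_A\|_2\|r_B\|_2$. Therefore $(|S|/M^2)^9\ll pM^{-31/15}\le p^{-0.012}$, which suffices since $p$ is large.
\end{proof}

\begin{lem}\label{average}
Let $\Psi$ be as in \eqref{Psi}. For all $A,B\subseteq\FF^2$ and all weights $f,g$,
\[
\Big|\sum_{x\in A}\sum_{x'\in B}f(x)g(x')\Psi(x,x')\Big|\le q^{-0.506}|A||B|+p(|A|+|B|).
\]
\end{lem}

\begin{proof}
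We may assume that $A$ and $B$ are nonempty. Call a seed $s$ \emph{heavy} for $x\in A$ if $\omega_s$ takes the value $\omega_s(x)$ at more than $|A|/M$ points of $A$. Each seed has fewer than $M$ such values. So the set $\mathcal T$ of all $\Gamma_s(x)$ with $s$ heavy for $x$ satisfies
\[
|\mathcal T|<qM\le2q^{491}<h^{1000}.
\]
By Lemma \ref{code}, all but at most $p$ elements of $A$ have fewer than $1000hm$ heavy seeds. The same definition and conclusion apply to $B$. Since $|\Psi|\le1$, we may set $f$ and $g$ to zero on the exceptional elements, at a cost of $p(|A|+|B|)$.

Now insert \eqref{Psi}. The terms in which $\lambda_s=0$, or $s$ is heavy for $x$ or for $x'$, contribute at most $(2000hm+r)|A||B|/q$. For a fixed $s$ with $\lambda_s\ne0$, group the remaining terms by the values of $\omega_s(x)$ and $\omega_s(x')$. They form $|A||B|/q$ times a sum of the kind in Lemma \ref{parabola}. Summed over $s$, they contribute at most $|A||B|/q$. Finally,
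\[
(2000hm+r+1)/q\ll q^{-0.508}\log n,
\]
so the left side is at most $q^{-0.506}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{main}]
We first cut $A$ into spread pieces by the usual density increment argument. Suppose that the part $A^*$ not yet removed has more than $n^{3\theta}$ elements. Among all cosets of $\FF_2$-subspaces of $\FF^2$, choose $x_0+V$ to maximize
\[
|A^*\cap(x_0+V)|\,/\,|V|^\theta,
\]
and remove the piece $A'=A^*\cap(x_0+V)$. Comparison with the whole space, which has at most $n$ elements, gives $|A'|>n^{2\theta}$. Comparison with the cosets inside $x_0+V$ shows that the uniform measure on $A'-x_0$ is $(\theta,1)$-spread on $V$. Repeat until at most $n^{3\theta}$ elements remain, and treat $B$ in the same way.

Take pieces $A'\subseteq x_0+V$ and $B'\subseteq x_0'+W$. Let $\rho$ be the rank of $D$ on $V\times W$, and put
\[
S=\sum_{x\in A'}\sum_{x'\in B'}f(x)g(x')(-1)^{D(x,x')}\Psi(x,x').
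\]
Note that $D(x,x')$ differs from $D(x-x_0,x'-x_0')$ by a function of $x$ plus a function of $x'$.

Suppose that $2^\rho>n^\theta$. Fix a seed $s$ and one of the at most $p$ values of $\omega_s(x)$. The corresponding term of \eqref{Psi} is then a weight in $x$ times a weight in $x'$, so Lemma \ref{rank} applies. Summing over the values, averaging over $s$ and using \eqref{small}, we obtain
\[
|S|\le2p\,n^{-\theta^{c_2+1}}|A'||B'|\le|A'||B'|/q .
\]

Suppose instead that $2^\rho\le n^\theta$. Split $A'$ along the cosets of the left kernel of $D$ on $V\times W$. This gives at most $n^\theta$ parts. On the product of any part with $B'$, the factor $(-1)^D$ can be absorbed into $f$ and $g$. Lemma \ref{average} now gives
\[
|S|\le q^{-0.506}|A'||B'|+p|A'|+pn^\theta|B'|\le\big(q^{-0.506}+1/q\big)|A'||B'|,
\]
where we used $|A'|,|B'|>n^{2\theta}$ and $2pn^{-\theta}\le1/q$.

At most $2n^{3\theta}\ell\le\ell^2/q$ pairs $(x,x')$ involve an element that lies in no piece. Summing over all pairs of pieces, we conclude that
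\[
\Big|\sum_{x\in A}\sum_{x'\in B}f(x)g(x')(-1)^{D(x,x')}\Psi(x,x')\Big|\le\big(q^{-0.506}+2/q\big)\ell^2\le q^{-0.505}\ell^2 .
\]
Lemma \ref{gram} and the bound $n_0>n/4$ complete the proof.
\end{proof}

We now deduce Theorem \ref{thm2}, sorting the coordinates into blocks as in \cite{CRT}. Let $\mathbf w$ be a unit vector with at most $k$ nonzero coordinates, where $k\ge n^\eta$. Let $\mathbf w_{\mathcal C}$ be its restriction to a class $\mathcal C$. Arrange the coordinates of $\mathbf w_{\mathcal C}$ by decreasing modulus, and cut them into consecutive blocks of length $\ell$, the last possibly shorter.

Let $M_I$ be the largest modulus in a block $I$. Unless $I$ is the first block of its class, $M_I$ is at most the mean modulus in the preceding block. By Cauchy--Schwarz and \eqref{classes},
\[
\ell\sum_IM_I\le\sum_{\mathcal C}\big(\ell\|\mathbf w_{\mathcal C}\|_2+\|\mathbf w_{\mathcal C}\|_1\big)\le\ell\,n^{31\theta/2}+\sqrt k\le2\sqrt k,
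\]
because $\ell^2n^{31\theta}\le n^{39\theta}\le k$. Columns with the same label are orthonormal, so only pairs of blocks with different labels contribute to $\|\Phi\mathbf w\|_2^2-1$. Applying Lemma \ref{main} to each such pair, we get
\[
\big|\|\Phi\mathbf w\|_2^2-1\big|\le\frac{2q^{-0.005}}{\sqrt n}\Big(\ell\sum_IM_I\Big)^2\le\frac{8q^{-0.005}k}{\sqrt n}\le\frac{q^{-0.004}k}{\sqrt n}.
\]
Since $q\ge n^{250\eps}$, this proves Theorem \ref{thm2}.

For Theorem \ref{thm1}, let $n^{\eta-1/2}\le\delta<1$ and $k=\lfloor\delta n^{1/2+\eps}\rfloor$. Then $k\ge\lfloor n^{\eta+\eps}\rfloor\ge n^\eta$ and $kn^{-1/2-\eps}\le\delta$, so Theorem \ref{thm2} gives \eqref{RIP}. \qed

\end{document}
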